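# A NOTE ON LIU'S MINIMAX PRINCIPLE AND EQUATIONS OF ODD DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\le g$ be real functions on the product of a compact convex set and a convex set. Liu proved that $\operatorname{Inf}\operatorname{Sup} f\le\operatorname{Sup}\operatorname{Inf} g$, provided that $f$ is lower semicontinuous in the first variable and quasi-concave in the second, and that $g$ is quasi-convex in the first and upper semicontinuous on polytopes in the second. We give a short proof that uses only compactness and linear algebra. No fixed point theorem, intersection theorem or triangulation is needed, although the inequality implies Brouwer's theorem.

**1.** This note gives an elementary proof of the following theorem of F.-C. Liu [10].

THEOREM 1. *Let $X$ be a nonempty compact convex set in a real Hausdorff topological vector space, and $Y$ a nonempty convex set in a real vector space. Assume that $f,g:X\times Y\to\mathbb R$ satisfy:*

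(1) *$f\le g$;*

(2) *every $f(\cdot,y)$ is lower semicontinuous;*

(3) *every $f(x,\cdot)$ is quasi-concave;*

(4) *every $g(\cdot,y)$ is quasi-convex;*

(5) *every $g(x,\cdot)$ is upper semicontinuous on each polytope in $Y$.*

*Then*
$$\operatorname{Inf}_{x\in X}\operatorname{Sup}_{y\in Y}f(x,y)\le\operatorname{Sup}_{y\in Y}\operatorname{Inf}_{x\in X}g(x,y).$$

Here a polytope is the convex hull of a finite set, with its euclidean topology. A function $h$ is quasi-concave if all sets $\{h>\lambda\}$ are convex, and quasi-convex if all sets $\{h<\lambda\}$ are convex.

The case $f=g$ is Sion's theorem [11], which has an elementary proof by connectedness; see Komiya [8]. With two functions the statement is deeper, for it contains Brouwer's fixed point theorem (see §4). Liu, following Fan [5], derives it from Brouwer's theorem by way of an intersection theorem and two partitions of unity. The shortest deductions known to us quote the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [6] or the Fan–Browder theorem [2], and so leave the main difficulty inside the result quoted.

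The proof below is complete in §§2–3 and quotes none of these results. The point it needs is read off from a real solution of a single system $t_k^d=p_k(t)$ with $d$ odd.

The closest earlier work in method is the algebraic approach to the Borsuk–Ulam theorem, due to Knebusch [7] and to Arason and Pfister (see the account by Sjogren [12]). It combines the real Bézout theorem for forms of odd degree with polynomial approximation and a passage to the limit. We borrow the idea of letting odd degree do the work of topology. Our contribution is the reduction in §3, which needs no limit of approximate solutions and only a very easy case of the Bézout theorem.

**2.** That case is the following; for the general theorem see Behrend [1] and Lang [9]. The first half of the proof is the standard count for polynomials with coprime leading monomials. The second half is the argument for common eigenvectors used by Derksen [3].

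THEOREM 2. *If $d$ is an odd positive integer and $p_1,\dots,p_n\in\mathbb R[t_1,\dots,t_n]$ have total degree less than $d$, then some $\tau\in\mathbb R^n$ satisfies $\tau_k^d=p_k(\tau)$ for $k=1,\dots,n$.*

**Proof.** Put $q_k=t_k^d-p_k$, and consider the products
$$t_1^{a_1}\cdots t_n^{a_n}\,q_1^{b_1}\cdots q_n^{b_n},\qquad 0\le a_k<d,\quad b_k\ge0 .$$
Each equals the monomial with exponents $a_k+db_k$ plus terms of smaller total degree, and every monomial arises in this way exactly once. So the products form a basis of $\mathbb R[t]$. Multiplying by $q_k$ just raises $b_k$ by one, so those with $b\ne0$ span the ideal $(q_1,\dots,q_n)$. Hence $A=\mathbb R[t]/(q_1,\dots,q_n)$ has the odd dimension $d^n$.

Among the ideals of $A$ of odd dimension, $A$ itself included, choose one, $V$, of least dimension. Multiplication by $t_k$ on $V$ has a real eigenvalue $\tau_k$, its characteristic polynomial being of odd degree. The kernel and the image of $t_k-\tau_k$ on $V$ are ideals whose dimensions add up to $\dim V$. One of them therefore has odd dimension and equals $V$. It is not the image, since the kernel is nonzero. Thus each $t_k$ acts on $V$ as the scalar $\tau_k$, and so $q_k$ acts as $q_k(\tau)$. But $q_k$ acts as zero and $V\neq0$, whence $q_k(\tau)=0$. q.e.d.

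**3.** We turn to Theorem 1. If it fails, there is a real $\lambda$ with
$$\operatorname{Sup}_{y}\operatorname{Inf}_{x}g(x,y)<\lambda<\operatorname{Inf}_{x}\operatorname{Sup}_{y}f(x,y).$$

*A finite cover.* By (2), the sets $\{x:f(x,v)>\lambda\}$, $v\in Y$, form an open cover of $X$. Take a finite subcover, and let $H$ be the convex hull of the corresponding points $v$. By (2), (5) and the choice of $\lambda$ and $H$, the sets
$$U(u,v)=\{(x,y)\in X\times H:\ g(u,y)<\lambda<f(x,v)\},\qquad (u,v)\in X\times H,$$
form an open cover of the compact set $X\times H$. Take a finite subcover $U_k=U(u_k,v_k)$, $k=1,\dots,n$.

Let $Q=[-2,2]^n$ and $K=\{t\in Q:\max_k t_k\ge1\}$. With $t_k^+=\max(t_k,0)$, define a continuous map $z:K\to X\times H$ by
$$z(t)=\frac{\sum_k t_k^+\,(u_k,v_k)}{\sum_k t_k^+}.$$
The sets $F_k=\{t\in K:z(t)\notin U_k\}$ are compact and have no common point.

*The polynomials.* We construct polynomials $p_1,\dots,p_n$ such that
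$$p_k<0\ \text{ on }F_k,\qquad \max_k p_k>1\ \text{ on }Q.\tag{$*$}$$
For each $c\in Q$ choose $k(c)$ with $c\notin F_{k(c)}$, and then $\varepsilon_c>0$ so small that
$$h_c(t)=1+\varepsilon_c-\frac1{16n}\sum_j(t_j-c_j)^2$$
is less than $1$ on $F_{k(c)}$. Note that $h_c>0$ on $Q$ and $h_c(c)>1$. By compactness there is a finite $C\subset Q$ such that the open sets $\{h_c>1\}$, $c\in C$, cover $Q$. Then
$$p_k=-1+2\sum_{c\in C,\ k(c)=k}h_c^{\,N}$$
satisfies $(*)$ for large $N$, because each term of the sum tends to $0$ uniformly on $F_k$.

*The contradiction.* Write $\|t\|=\max_k|t_k|$. There are $M$ and $m\ge\max_k\deg p_k$ with $|p_k(t)|\le M\|t\|^m$ for all $k$ whenever $\|t\|\ge1$. Choose an odd $d>m$ with $2^{d-m}>M$, and let $\tau$ be given by Theorem 2, so that
$$\tau_k^d=p_k(\tau),\qquad k=1,\dots,n.$$
If $\|\tau\|\ge2$, we would have $\|\tau\|^d\le M\|\tau\|^m<\|\tau\|^d$. Hence $\tau\in Q$. By $(*)$ some $\tau_k^d$ exceeds $1$, and $d$ is odd, so $\tau\in K$.

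Put $(x,y)=z(\tau)$. Whenever $\tau_k>0$ we have $p_k(\tau)>0$, hence $\tau\notin F_k$, that is,
$$g(u_k,y)<\lambda<f(x,v_k).$$
Now $x$ is a convex combination of the $u_k$ with $\tau_k>0$, and $y$ is a convex combination of the $v_k$ with $\tau_k>0$. So (4) and (3) give
$$g(x,y)<\lambda<f(x,y),$$
contrary to (1). Theorem 1 is proved.

REMARKS. (1) The choice of $H$, the use of weighted averages and the closing appeal to convexity are the usual ones, as in [5] and [10]. The powers $h_c^N$ are peak functions of the kind familiar from Landau's proof of the Weierstrass approximation theorem. That theorem would also give $(*)$, but is not needed.

(2) The earlier proofs differ from ours in how they find a point of $X\times H$ lying in the convex hull of those $(u_k,v_k)$ for which $U_k$ contains it. Such a point can be quoted from the Fan–Browder theorem or the KKM lemma, and a proof that does so is shorter on the page. Written out, however, the usual route requires arbitrarily fine triangulations of a simplex with their incidence properties, Sperner's induction on the dimension, and a limit as the mesh tends to zero. The analytic routes through Brouwer's theorem require smoothing, together with Stokes' theorem or a change of variables. Here all this is replaced by Theorem 2, the polynomials $p_k$, and the choice of $d$.

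**4.** Two consequences show that the topological results used in [10] are recovered from Theorem 1.

I. *Fixed points.* The following argument is a special case of those in [10, §4]. It explains why every proof of Theorem 1 must contain or quote a result as strong as Brouwer's.

COROLLARY 1 [Brouwer]. *A continuous map $T$ of a nonempty compact convex set $X\subset\mathbb R^n$ into itself has a fixed point.*

**Proof.** Take $Y=\mathbb R^n$, $f(x,y)=\langle y,T(x)-x\rangle$ and $g(x,y)=\operatorname{Max}_{w\in X}\langle y,w-x\rangle$. Conditions (1)–(5) hold, and $\operatorname{Inf}_x g(x,y)=0$ for every $y$. By Theorem 1, $\operatorname{Sup}_y\langle y,T(x)-x\rangle$ is finite for some $x$, and then $T(x)=x$. q.e.d.

II. *Sets with convex sections.* We also obtain Liu's form [10, Theorem 2] of an intersection theorem of Fan [5], which belongs to the circle of results begun in [4].

COROLLARY 2. *Let $X,Y$ be as in Theorem 1 and $A,B\subset X\times Y$. Assume that the sections of $B$ are open in $X$ for fixed $y$, and nonempty and convex for fixed $x$. Assume that the sections of $A$ are nonempty and convex for fixed $y$, and meet every polytope of $Y$ in a relatively open set for fixed $x$. Then $A$ meets $B$.*

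**Proof.** Otherwise $f=\mathbf 1_B$ and $g=1-\mathbf 1_A$ satisfy (1)–(5), while $\operatorname{Inf}_x\operatorname{Sup}_y f=1$ and $\operatorname{Sup}_y\operatorname{Inf}_x g=0$. q.e.d.
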